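# The cost of odd multivariate traces, with and without the circuit description

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of estimating $\mathrm{Tr}(A_1\cdots A_k)$ to additive error $\epsilon\le 1/4$, where $k$ is fixed and the $n\times n$ matrices have unit Frobenius norm and are given by state preparation circuits. For even $k$, Mor Yosef, Ubaru, Horesh and Avron use $O(1/\epsilon)$ calls to the circuits. For odd $k$ their method uses $O(\sqrt n/\epsilon)$. We show that for three matrices the optimal number of calls is $\Theta(n^{1/3}\epsilon^{-2/3}+1/\epsilon)$. For every odd $k\ge3$ it is $\Theta(n^{1/3})$ at constant error.

We then show that the lower bounds survive when the algorithm may look inside the circuits. We construct a circuit that prepares any given state, to any prescribed accuracy and with ancilla qubits, using fourteen lookups into a random table of signs. Any algorithm that makes $T$ quantum lookups, up to a budget fixed in advance, can be simulated to constant error with $O(T)$ black-box calls. All bounds count calls or lookups, not gates.

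## 1 Introduction

This paper asks how far the multivariate trace estimator of Mor Yosef, Ubaru, Horesh and Avron [1] can be improved. The quantity to be estimated is

$$\mathbf{MTr}_k(A_1,\dots,A_k)=\mathrm{Tr}(A_1A_2\cdots A_k).$$

Matrix moments are of this form, and so are the terms in polynomial approximations of spectral sums. Each matrix is given by a circuit that prepares the state $\mathrm{vec}(A_i)/\|A_i\|_F$, so we normalize to $\|A_i\|_F=1$.

For even $k$, the algorithm of [1] writes the trace as an overlap of two states and estimates it with $O(1/\epsilon)$ calls, whatever the dimension. For odd $k$ it inserts an identity matrix, whose Frobenius norm raises the cost to $O(\sqrt n/\epsilon)$. This is exponential in the number of qubits. Is such a loss necessary?

A black-box lower bound gives only part of the answer. The qMSLA framework of [1] works with classical descriptions of circuits, and it obtains conjugates and transposes by editing their gates. Some further editing rule might conceivably handle an odd number of factors. We therefore also allow the algorithm to read the description, in superposition.

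### 1.1 Contributions

Fix $k$, let $n\ge2$ be a power of two, and let $0<\epsilon\le1/4$. Constants may depend on $k$. Theorem 13 gives the last two rows of the following table.

| Number of matrices | Upper bound of [1] | New upper bound | Lower bound |
|---|---|---|---|
| even | $O(1/\epsilon)$ | none needed | $\Omega(1/\epsilon)$ (standard) |
| $3$ | $O(\sqrt n/\epsilon)$ | $O(n^{1/3}\epsilon^{-2/3}+1/\epsilon)$ | $\Omega(n^{1/3}\epsilon^{-2/3}+1/\epsilon)$ |
| odd $k\ge5$ | $O(\sqrt n/\epsilon)$ | $O(n^{1/3}\epsilon^{-2/3}+1/\epsilon)$ | $\Omega(n^{1/3}\epsilon^{-2/k}+1/\epsilon)$ |

For three matrices the bounds agree for all $n$ and $\epsilon$. For odd $k\ge5$ they agree when $\epsilon$ is constant and when $\epsilon\le1/n$, and a gap remains in between.

The same lower bounds hold for the number of lookups into the descriptions of suitable input circuits. These circuits have polylogarithmically many public gates and fourteen diagonal sign gates. They use ancillas, and they prepare their states to an arbitrarily small prescribed error.

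This extension follows from a general simulation theorem (Theorem 7). It says that, in the worst case, random access to the description of a state preparation circuit is worth only a constant factor more than controlled access to the circuit, its inverse, its transpose and its conjugate. In this sense the circuit-level operations of qMSLA, together with control, are complete.

The authors of [1] also ask whether a state preparation circuit can be turned efficiently into a block encoding. Corollary 14 shows that this is impossible in the lookup model, unless the scale grows polynomially with $n$.

These are query bounds, or equivalently bounds relative to a classical oracle. They are not running time lower bounds for circuits without oracle gates.

### 1.2 Related work

Lin and Shang [3] revisit the algorithm of [1] and point out the loss caused by the identity matrix. They avoid it when one input comes factored into two matrices. Mor Yosef and Avron [2] give conversions between state preparation circuits and block encodings in both directions. We know of no published bound below $O(\sqrt n/\epsilon)$ for general odd traces in this model.

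Zhandry [4] and Tang, Wright and Zhandry [5] ask what a circuit offers beyond black-box access, and single out the conjugate and the transpose. Cakan [6] prepares real states from two random Boolean tables, a sign mask and a biased rounding of the Fourier transform of the masked state. Our tables are of the same kind, and both constructions resemble Forrelation [8, 9]. The recent preprint [7] obfuscates quantum channels using classical oracles and shows, assuming pseudorandom functions, that forward and inverse queries alone do not suffice for simulation.

Thus neither hiding a state behind a classical oracle nor the role of conjugation is new here. What Theorem 7 adds, to our knowledge, is an unconditional simulation that loses only a constant factor, for a garbage-free circuit with a constant number of lookups. Both constants are needed to transfer tight bounds.

Several of our techniques are borrowed. Keeping a random oracle in superposition is due to Zhandry [10], and a bosonic version appears in [11]. Lemma 4 is the Las Vegas to Monte Carlo conversion of Belovs and Yolcu [12], in the form of [13]. The lower bound is a negative-weight adversary argument [14], with a linear cutoff as in [15, 16]. The upper bound uses many copies of a matrix state, as port-based teleportation does [17], and balances setup against search as in the collision algorithm [18].

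## 2 Preliminaries

### 2.1 Linear algebra notation

We write $A^*$, $A^T$ and $\bar A$ for the adjoint, transpose and conjugate, and $[n]=\{0,\dots,n-1\}$. The matrix $E_{pp'}$ has a single $1$, in position $(p,p')$. A matrix is *normalized* if $\|A\|_F=1$. Unmarked norms are Euclidean norms or operator norms.

### 2.2 Two ways to access a circuit

**Definition 1 (Call).** Given unitaries $U_1,\dots,U_k$, a *call* is an operator $I\oplus\bigoplus_V(V\otimes I)$, where $V$ ranges over all $U_i,U_i^*,U_i^T,\bar U_i$. The identity operators may act on spaces of any dimension. A black-box algorithm alternates calls with input-independent unitaries and then measures.

A call costs at most $4k$ ordinary controlled uses, and a direct sum of calls is a call. Infinite-dimensional workspaces add no power. The states of an algorithm are polynomials of bounded degree in the entries of the $U_i$ and $\bar U_i$, so they lie in a fixed finite-dimensional space.

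**Definition 2 (Tabulated circuit).** A *tabulated circuit* $\mathcal C_z$ consists of public gates and *sign gates*. A sign gate is a diagonal matrix whose diagonal is a fixed segment of a table $z\in\{\pm1\}^L$. The table *$\delta$-encodes* a unit vector $\psi$ if
$$\|\mathcal C_z|0\rangle-\psi\otimes|0\rangle\|\le\delta .$$
A *lookup* is the operator $\Pi_\bot+\sum_a z_a\Pi_a$, where $\Pi_a$ projects onto the value $a$ of an address register and $\bot$ is an idle address.

The table is the only part of the description that depends on the input. An algorithm with lookups can read any of its entries. It can also run any part of the circuit, edited or not, for one lookup per sign gate.

### 2.3 Functions of Gaussian variables

We recall some standard facts [20]. Let $\xi$ be a standard Gaussian vector. On square-integrable functions of $\xi$, possibly vector-valued, the derivatives $\partial_i$ satisfy
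$$\xi_i=\partial_i+\partial_i^*,\qquad [\partial_i,\partial_j^*]=\delta_{ij}.$$
The *degree operator* $\mathsf D=\sum_i\partial_i^*\partial_i$ has eigenvalue $\ell$ on the Hermite polynomials of degree $\ell$. The operator $\partial_i$ lowers the degree by one, and $\partial_i^*$ raises it by one.

With $d$ variables, the degree $\ell$ space is identified with the symmetric subspace $\mathrm{Sym}^\ell(\mathbb C^d)\subseteq(\mathbb C^d)^{\otimes\ell}$. There $\partial_i=\sqrt\ell\,\langle i|\otimes I$. For an orthogonal matrix $R$, the unitary $\widehat R:f\mapsto f(R^T\xi)$ acts on this space as $R^{\otimes\ell}$.

We have $\mathbb E\|\nabla f\|^2=\langle f,\mathsf Df\rangle$ and $\mathbb E\|\nabla^2f\|^2=\langle f,\mathsf D(\mathsf D-1)f\rangle$, where the squared norms are summed over all partial derivatives. Since $\ell\le1+\ell(\ell-1)/2$ for every integer $\ell$,
$$\mathbb E\|\nabla f\|^2\le\mathbb E\|f\|^2+\tfrac12\,\mathbb E\|\nabla^2f\|^2. \tag{1}$$
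The same statements apply to the derivatives and the degree along a subspace.

The next inequality drives both the lower and the upper bound for traces.

**Lemma 3.** Consider Gaussian variables indexed by $(p,j)\in[n]\times[r]$. If each $f_j$ is a polynomial of degree at most $m$ in these variables, then
$$\sum_{p}\Big\|\sum_j\partial_{pj}^*f_j\Big\|^2\le(n+m)\sum_j\|f_j\|^2 .$$

*Proof.* By the commutation relations, the left side equals
$$n\sum_j\|f_j\|^2+\sum_{p,j,j'}\langle\partial_{pj}f_{j'},\partial_{pj'}f_j\rangle .$$
By Cauchy–Schwarz, the second sum is at most $\sum_{p,j,j'}\|\partial_{pj}f_{j'}\|^2=\sum_{j'}\langle f_{j'},\mathsf Df_{j'}\rangle\le m\sum_{j'}\|f_{j'}\|^2$. ∎

## 3 Circuits whose descriptions do not help

We mask the target state with a Gaussian vector. A simulator that holds the mask in superposition can answer a lookup with a variable number of calls. The main task is to show that this number is constant on average.

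### 3.1 Prelude: paying for the average number of calls

A *multi-call* is an operator $\bigoplus_{\ell\ge0}W_\ell$ on a fixed orthogonal decomposition of the workspace, where $W_\ell$ is a product of $\ell$ calls and input-independent unitaries. Its *weight* on a state $\bigoplus_\ell f_\ell$ is $\sum_\ell\ell\|f_\ell\|^2$.

**Lemma 4 ([12, 13]).** Suppose a procedure consists of finitely many multi-calls and input-independent unitaries, and its total weight is at most $W$ on every input. For every $K\ge1$, some algorithm with $K$ calls reproduces its output distribution to total variation distance $2\sqrt{W/K}$.

*Proof.* Give each individual call a *slot*, that is, a new copy of the subspace on which it acts. Replace each call by the exchange of that subspace with its slot. This defines an input-independent unitary $\mathcal S$ on the direct sum of the workspace and the slots.

Let $v$ contain, in each slot, the vector to which that call is applied in the true run. Then $\|v\|^2\le W$. Let $O$ apply the calls to all slots at once, which is a single call. If $f$ and $f'$ are the initial and final states of the procedure, then by construction
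$$\mathcal S(f\oplus Ov)=f'\oplus v .$$

Now take $K$ copies of the workspace and one copy of the slots, in direct sum. For $j=1,\dots,K$, apply $O$ to the slots and then $\mathcal S$ to the $j$th workspace and the slots. This maps $K^{-1/2}(f\oplus\dots\oplus f\oplus v)$ to $K^{-1/2}(f'\oplus\dots\oplus f'\oplus v)$. Omitting $v$ at both ends causes an error of norm at most $2\sqrt{W/K}$. ∎

### 3.2 The table and the circuit

Let $\psi\in\mathbb C^N$ be a unit vector, with $N$ a power of two. Put $d=2N$ and $\phi=(\mathrm{Re}\,\psi,\mathrm{Im}\,\psi)\in\mathbb R^d$. Let $P_u$, $u\in[d^2]$, be the real Pauli matrices $\mathsf X^\alpha\mathsf Z^\beta$ of size $d$. They are orthogonal and satisfy $\mathrm{Tr}(P_u^TP_{u'})=d\,\delta_{uu'}$.

We use a standard family of real mutually unbiased bases. Let $q\ge d^2$ be a power of two and $M=q^2$. Identify $[M]$ with $\mathbb F_q^2$, and $[d^2]$ with a subset of $\mathbb F_q$. Let $H$ be the normalized Walsh–Hadamard matrix of size $M$, and let $h_{u,v}$, $v\in[M]$, be the columns of
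$$H_u=\mathrm{diag}\big((-1)^{\mathrm{tr}(ut_1t_2)}\big)_{(t_1,t_2)\in\mathbb F_q^2}\;H ,$$
where $\mathrm{tr}$ is the field trace to $\mathbb F_2$. All entries of $H_u$ are $\pm1/q$. For $u\ne u'$ we also have $|\langle h_{u,v},h_{u',v'}\rangle|=1/q$, because the sum over $t_1$ vanishes for all but one value of $t_2$.

**The table.** The table $z=(x,y)$ has two segments, with address sets $\mathcal I=[d^2]\times[M]$ and $\mathcal J=[d]\times[M]$. To each address we attach a unit vector in $\mathbb R^d\otimes\mathbb R^M$.

- For $a=(u,v)\in\mathcal I$, let $V_a$ be the isometry $f\mapsto P_uf\otimes h_{u,v}$, and let $w_a=V_a\phi$.
- For $b\in\mathcal J$, let $w_b$ be the standard basis vector with index $b$.

The properties of the bases give
$$\|V_a^Tw_b\|\le1/q\qquad\text{for all }a\in\mathcal I\text{ and all addresses }b\ne a. \tag{2}$$

Define $\lambda>0$ by $\lambda^2=\sqrt2\,e\sin(\pi/14)$, so that $\lambda<0.925$. The distribution $\mathcal D_\psi$ on tables is sampled as follows. Draw a standard Gaussian $\xi\in\mathbb R^{dM}$ and put $g_a=\langle w_a,\xi\rangle$ for every address $a$. Then draw the signs independently, with $\mathbb E[z_a\mid\xi]=\lambda\sin g_a$.

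**The circuit.** We first define a circuit $\mathcal W_z$ on $\mathbb C^{\mathcal I}\cong\mathbb C^d\otimes\mathbb C^{\mathcal J}$.

- **Step 1.** Apply Hadamard gates to all qubits, and then the sign gate $\mathrm{diag}(x)$.
- **Step 2.** Apply the orthogonal matrix $F:|a\rangle\mapsto d^{-1/2}\sum_j|j\rangle\otimes V_a|j\rangle$. This is $H_u$ controlled on $u$, followed by the change to the Bell basis.
- **Step 3.** Apply $\mathrm{diag}(y)$ and then Hadamard gates to the factor $\mathbb C^{\mathcal J}$.
- **Step 4.** Apply a gate with first row $(1,\mathrm i)/\sqrt2$ to the leading qubit of $\mathbb C^d=\mathbb C^2\otimes\mathbb C^N$.

All qubits outside $\mathbb C^N$ are ancillas. The circuit $\mathcal C_z$ is $\mathcal W_z$ followed by three rounds of amplitude amplification [21] onto the subspace where the ancillas are zero. It uses $\mathcal W_z$ or its inverse seven times, so it has fourteen sign gates. It has $O(\log^3M)$ other gates, since $\mathrm{tr}(ut_1t_2)$ is a cubic polynomial in the bits.

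**Proposition 5.** For $z\sim\mathcal D_\psi$, we have $\mathbb E\|\mathcal C_z|0\rangle-\psi\otimes|0\rangle\|^2=O(d/M)$.

*Proof.* After Step 3, the component with $\mathbb C^{\mathcal J}$ in state $|0\rangle$ is
$$\tilde\phi=\frac1{|\mathcal I|}\sum_{a\in\mathcal I,\,b\in\mathcal J}x_ay_b\,V_a^Tw_b .$$

We first compute its mean. Put $\rho_{ab}=\langle w_a,w_b\rangle$, so that $|\rho_{ab}|\le1/q$. The Gaussian characteristic function gives $\mathbb E[x_ay_b]=\lambda^2e^{-1}\sinh\rho_{ab}$. Also $\sum_{b\in\mathcal J}\rho_{ab}V_a^Tw_b=V_a^Tw_a=\phi$. Using (2) and $|\sinh\rho-\rho|\le|\rho|^3$, we get
$$\|\mathbb E\tilde\phi-\lambda^2e^{-1}\phi\|\le|\mathcal J|\,q^{-4}=d/M .$$

Next we bound the variance. We have $\tilde\phi_j=y^TF_jx/\sqrt{|\mathcal I||\mathcal J|}$, where $F_j$ is a block of $F$ and so has norm at most one. Let $\bar x,\bar y$ be the conditional means given $\xi$. Conditioning also on $x$ shows that
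$$\mathrm{Var}(y^TF_jx\mid\xi)\le\mathbb E\big[\|F_jx\|^2\mid\xi\big]+\|F_j^T\bar y\|^2\le|\mathcal I|+|\mathcal J| .$$
The vectors $w_a$, $a\in\mathcal I$, form $d^2$ orthonormal systems. Hence the gradient of $\bar y^TF_j\bar x$ with respect to $\xi$ has norm at most $d\sqrt{|\mathcal J|}+\sqrt{|\mathcal I|}$. The Gaussian Poincaré inequality $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2$ now gives $\mathrm{Var}\,\tilde\phi_j\le6/M$. Therefore $\mathbb E\|\tilde\phi-\lambda^2e^{-1}\phi\|^2\le7d/M$.

Let $\tilde\psi$ be the component of $\mathcal W_z|0\rangle$ with all ancillas zero. By Step 4 and the choice of $\lambda$,
$$\mathbb E\|\tilde\psi-\sin(\pi/14)\,\psi\|^2=O(d/M).$$
Write $\|\tilde\psi\|=\sin\vartheta$. Amplification produces $\sin(7\vartheta)\,\tilde\psi/\|\tilde\psi\|\otimes|0\rangle$ plus a vector of norm $|\cos7\vartheta|$. The distance of this state from $\psi\otimes|0\rangle$ is $O(\|\tilde\psi-\sin(\pi/14)\psi\|)$. ∎

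### 3.3 Answering lookups with calls

Let $\mathcal A$ be an algorithm with at most $T$ lookups and all measurements deferred. Suppose we have calls to some unitary $U$ with $U|0\rangle=\psi$.

**An exact simulation.** Define the one-qubit operator
$$Q(g)=\lambda\sin g\;\mathsf Z+\lambda\cos g\;\mathsf X+\sqrt{1-\lambda^2}\;\mathsf Y .$$
It is Hermitian and unitary, and its first two derivatives have norm at most one. The vectors $\zeta_s(g)=\frac12(I+sQ(g))|0\rangle$, $s=\pm1$, are orthogonal eigenvectors of $Q(g)$ that sum to $|0\rangle$. They satisfy
$$\|\zeta_s(g)\|^2=\tfrac12(1+s\lambda\sin g)\ge\tfrac1{27},\qquad\|\zeta_s'(g)\|\le\tfrac12. \tag{3}$$

The simulator keeps a register of functions of $\xi$, initially the constant function $1$. It also keeps one qubit per address, initially $|0\rangle$. It runs $\mathcal A$ with each lookup replaced by
$$\mathcal Q=\Pi_\bot+\sum_a\Pi_a\otimes Q_a(g_a),$$
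where $Q_a$ acts on the qubit of address $a$.

If $\Phi_z$ is the state of $\mathcal A$ on table $z$ at some time, then the state of the simulator at that time is
$$\Psi(\xi)=\sum_z\Phi_z\otimes\bigotimes_a\zeta_{z_a}(g_a). \tag{4}$$
By (3) and orthogonality, the simulator has exactly the output distribution of $\mathcal A$ on $z\sim\mathcal D_\psi$.

**Implementation by multi-calls.** The orthogonal matrix
$$U_{\mathbb R}=\begin{pmatrix}\mathrm{Re}\,U&-\mathrm{Im}\,U\\ \mathrm{Im}\,U&\mathrm{Re}\,U\end{pmatrix}$$
maps $|0\rangle$ to $\phi$. A fixed one-qubit change of basis turns it into $U\oplus\bar U$, so it and its inverse cost one call each.

For $a\in\mathcal I$, let $\mathcal E_a$ be the range of $V_a$. Let $R_a$ act as $V_aU_{\mathbb R}V_a^T$ on $\mathcal E_a$ and as the identity on $\mathcal E_a^\perp$. Then $R_aV_a|0\rangle=w_a$. Let $\mathcal R$ apply $\widehat R_a$ when the address is $a\in\mathcal I$, and do nothing otherwise. We obtain
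$$\mathcal Q=\mathcal R\,\mathcal Q_0\,\mathcal R^{-1},$$
where $\mathcal Q_0$ is the input-independent operator defined like $\mathcal Q$ with $|0\rangle$ in place of $\phi$.

On the subspace where the address is $a$ and the degree along $\mathcal E_a$ is $\ell$, the operator $\mathcal R$ acts as $U_{\mathbb R}^{\otimes\ell}$. After enlarging each symmetric power to the full tensor power, $\mathcal R$ and $\mathcal R^{-1}$ are therefore multi-calls. Their weight on a state $\Psi$ is
$$\mathcal N(\Psi)=\sum_{a\in\mathcal I}\mathbb E\|\Pi_a\nabla_a\Psi\|^2,$$
where $\nabla_a$ is the gradient along $\mathcal E_a$. Since $\mathcal R$ preserves these subspaces, the weight of one lookup is the sum of $\mathcal N$ just before it and just after it.

**Lemma 6.** Every state (4) satisfies $\mathcal N(\Psi)\le81+2d^4T^4/M$.

*Proof.* Fix $a\in\mathcal I$ and write
$$\Psi=\sum_{s=\pm1}\zeta_s(g_a)\otimes\Psi_{a,s}.$$
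Here $\Psi_{a,s}(\xi)$ is the state of the same simulation with $z_a$ fixed to $s$ and the qubit of $a$ omitted. By (3) and orthogonality, for every $\xi$,
$$\sum_{a,s}\|\Pi_a\Psi_{a,s}\|^2\le27\sum_a\|\Pi_a\Psi\|^2\le27. \tag{5}$$

The product rule and (3) give
$$\|\Pi_a\nabla_a\Psi\|^2\le\sum_s\big(\|\Pi_a\Psi_{a,s}\|^2+2\|\nabla_a\Pi_a\Psi_{a,s}\|^2\big).$$
Applying (1) along $\mathcal E_a$ to $\Pi_a\Psi_{a,s}$, we obtain
$$\mathbb E\|\Pi_a\nabla_a\Psi\|^2\le\sum_s\big(3\,\mathbb E\|\Pi_a\Psi_{a,s}\|^2+\mathbb E\|\nabla_a^2\Psi_{a,s}\|^2\big). \tag{6}$$

The vector $\Psi_{a,s}$ is produced by a product of unitaries, at most $T$ of which depend on $\xi$. Each of these is block diagonal, and its nonconstant blocks are $Q_b(g_b)$ with $b\ne a$. By (2), their first derivatives along unit vectors of $\mathcal E_a$ have norm at most $1/q$, and their second derivatives have norm at most $1/q^2$.

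Thus each second partial derivative of $\Psi_{a,s}$ along $\mathcal E_a$ has norm at most $T^2/M$, and $\|\nabla_a^2\Psi_{a,s}\|^2\le d^2T^4/M^2$. There are $2d^2M$ pairs $(a,s)$. Summing (6) over $a$ and using (5) completes the proof. ∎

### 3.4 The simulation theorem

**Theorem 7.** Let $N$ be a power of two, let $k,T\ge1$, and let $\delta,\eta\in(0,1)$. There is a tabulated circuit with fourteen sign gates, table length $L=\mathrm{poly}(kNT/(\delta\eta))$, $O(\log L)$ qubits and $O(\log^3L)$ other gates. For each unit vector $\psi\in\mathbb C^N$ there is a distribution $\mathcal D_\psi$ on its tables, such that the following hold.

1. A table drawn from $\mathcal D_\psi$ $\delta$-encodes $\psi$ with probability at least $1-\eta/k$.
2. For every algorithm $\mathcal A$ that makes $T'\le T$ lookups into $k$ tables, there is a black-box algorithm with $O(T'/\eta^2)$ calls that simulates it. On any unitaries $U_1,\dots,U_k$, its output is within total variation distance $\eta$ of the output of $\mathcal A$ on independent tables drawn from $\mathcal D_{U_1|0\rangle},\dots,\mathcal D_{U_k|0\rangle}$.

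All implied constants are absolute.

*Proof.* Let $M$ be the least power of four that is at least $k(dT)^4$ and at least $Ckd/(\delta^2\eta)$, for a large constant $C$. Then $q\ge d^2$, and the table has length $(d^2+d)M$. Item 1 follows from Proposition 5 and Markov's inequality.

For item 2, use the simulator of Section 3.3 with an independent Gaussian mask for each table. The vectors $w_a$ of different tables are then orthogonal, so (2) still holds. In Lemma 6, the bound (5) is unchanged, and the number of pairs $(a,s)$ is multiplied by $k$. Hence
$$\mathcal N(\Psi)\le81+2kd^4T^4/M\le83 .$$
The total weight is at most $166\,T'$. Apply Lemma 4 with $K=\lceil664\,T'/\eta^2\rceil$. ∎

## 4 A lower bound for odd multivariate traces

From now on $k\ge3$ is odd and fixed. In this section the inputs are black boxes.

### 4.1 Warm-up: rank one

We first explain the idea. Take random real unit vectors $u_1,\dots,u_k$, with $u_{k+1}=u_1$, and a sign $s$. The matrices $A_i=s\,u_iu_{i+1}^T$ have multivariate trace $s^k=s$. Replacing $s$ by $-s$ and every $u_i$ by $\mathrm iu_i$ leaves the matrices unchanged. To learn $s$, an algorithm must therefore use the fact that the vectors are real.

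The proof implements this substitution by multiplying Hermite polynomials of degree $\ell$ by $\mathrm i^\ell$. The resulting operator almost commutes with a call. To obtain the dependence on $\epsilon$, we hide $r$ signs and ask for their product.

### 4.2 The hard inputs

Let $\nu=n-1\ge8$, and let $r$ be an integer with $1\le r\le\nu^{2/3}$. Draw independent standard Gaussian matrices $G_1,\dots,G_k\in\mathbb R^{\nu\times r}$ and uniform signs $s_j$, $j\in[r]$. Put $G_{k+1}=G_1$, $S=\mathrm{diag}(s)$, and
$$B_i=\frac{G_iSG_{i+1}^T}{\nu\sqrt r},\qquad\beta_i=\mathrm{vec}(0\oplus B_i),\qquad U_i=\exp\!\Big(\frac\pi2\big(\beta_i\langle0|-|0\rangle\beta_i^T\big)\Big).$$
The vector $\beta_i$ is orthogonal to $|0\rangle$. So $U_i$ is a real orthogonal matrix that prepares the normalized matrix
$$A_i=\cos(\pi b_i/2)\oplus\frac{\sin(\pi b_i/2)}{b_i}B_i,\qquad b_i=\|B_i\|_F .$$

**Lemma 8.** As $n\to\infty$, the quantity $r^{k/2}\,\mathrm{Tr}(A_1\cdots A_k)-\sum_js_j$ tends to zero in probability, uniformly in $r$.

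*Proof.* Put $W_i=G_i^TG_i/\nu$. Then
$$r^{k/2}\,\mathrm{Tr}(B_1\cdots B_k)=\mathrm{Tr}(W_1S\cdots W_kS),\qquad r\,b_i^2=\mathrm{Tr}(W_iSW_{i+1}S).$$
For a fixed real matrix $Y$, the Gaussian moment formulas give
$$\mathbb E\big[\mathrm{Tr}(Y(W_i-I))^2\big]\le\frac2\nu\|Y\|_F^2,\qquad\mathbb E\|YW_i\|_F^2=\Big(1+\frac{r+1}\nu\Big)\|Y\|_F^2\le3\|Y\|_F^2 .$$

Replace the matrices $W_i$ by $I$ one at a time. Each replacement changes either trace by a random variable with second moment $O(r/\nu)$. With $O_P$ denoting boundedness in probability, it follows that
$$r^{k/2}\,\mathrm{Tr}(B_1\cdots B_k)=\mathrm{Tr}\,S^k+O_P\big(\sqrt{r/\nu}\big),\qquad b_i=1+O_P\big((r\nu)^{-1/2}\big).$$
Since $k$ is odd, $\mathrm{Tr}\,S^k=\sum_js_j$, which has absolute value at most $r$. The factors $\sin(\pi b_i/2)/b_i$ therefore add an error $O_P(\sqrt{r/\nu})$. The corner entries add $r^{k/2}\prod_i\cos(\pi b_i/2)=O_P(\nu^{-k/2})$. Finally, $r/\nu\le\nu^{-1/3}$. ∎

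### 4.3 An operator that almost commutes with calls

Let $\mathcal X$ be the space of square-integrable functions of $(s,G_1,\dots,G_k)$. Let $\mathsf D_j$ be the degree in the $j$th columns of all the $G_i$, and let $\mathsf D=\sum_j\mathsf D_j$. Let $\mathsf F_j$ flip the sign $s_j$. With $m=\lfloor r\nu^{1/3}/2\rfloor$, define
$$J_j=\mathsf F_j\,\mathrm i^{\mathsf D_j},\qquad J=\frac1r\sum_jJ_j,\qquad\varphi(\ell)=\max\{0,1-\ell/m\},\qquad\Gamma=J\,\varphi(\mathsf D).$$
Note that $1\le m\le\nu-1$. The operator $\Gamma$ has norm at most one, fixes the constant function, and anticommutes with multiplication by $\prod_js_j$.

**Lemma 9.** Regard $U_i$ as a multiplication operator on $\mathcal X\otimes\mathbb C^{n^2}$. Then $\|[\Gamma,U_i^{\pm1}]\|\le40/m$.

*Proof.* Let $\beta$ denote multiplication by the vector $\beta_i$. Let $\partial_{pj}$ and $\tilde\partial_{p'j}$ be the derivatives in the entries of $G_i$ and $G_{i+1}$, and let $e_{pp'}$ be the basis vector for entry $(p,p')$ of $B_i$. Then $\beta=\sum_js_j(\beta_j^++\beta_j^0+\beta_j^-)$, where
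$$\beta_j^+=\sum_{p,p'}\frac{\partial_{pj}^*\tilde\partial_{p'j}^*}{\nu\sqrt r}\otimes e_{pp'},\qquad\beta_j^-=\sum_{p,p'}\frac{\partial_{pj}\tilde\partial_{p'j}}{\nu\sqrt r}\otimes e_{pp'},$$
$$\beta_j^0=\sum_{p,p'}\frac{\partial_{pj}^*\tilde\partial_{p'j}+\tilde\partial_{p'j}^*\partial_{pj}}{\nu\sqrt r}\otimes e_{pp'}.$$
The operators $\beta_j^+$, $\beta_j^0$ and $\beta_j^-$ change $\mathsf D_j$ by $2$, $0$ and $-2$. We bound the two terms of
$$[\Gamma,\beta]=J\,[\varphi(\mathsf D),\beta]+[J,\beta]\,\varphi(\mathsf D).$$

*The first term.* Put $\beta^\pm=\sum_js_j\beta_j^\pm$, and let $f$ have degree at most $m+1\le\nu$. Lemma 3, applied to the variables of $G_i$ for each $p'$, gives
$$\|\beta^+f\|^2\le\frac{2\nu}{\nu^2r}\sum_{p',j}\|\tilde\partial_{p'j}^*f\|^2\le\frac{2\nu(\nu r+\nu)}{\nu^2r}\|f\|^2\le4\|f\|^2 .$$
Cauchy–Schwarz over $j$ gives
$$\|\beta^-f\|^2\le\nu^{-2}\sum_{p,p',j}\|\partial_{pj}\tilde\partial_{p'j}f\|^2\le\|f\|^2 .$$
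Now $[\varphi(\mathsf D),\beta]=\sum_\pm\beta^\pm\big(\varphi(\mathsf D\pm2)-\varphi(\mathsf D)\big)$. Each difference has norm at most $2/m$ and vanishes above degree $m+1$. So the first term has norm at most $6/m$.

*The second term.* The operator $J_j$ commutes with all terms of $\beta$ whose index differs from $j$. It also commutes with $s_j\beta_j^\pm$, because the two changes of sign cancel. It anticommutes with $s_j\beta_j^0$. Therefore
$$[J,\beta]f=-\frac2r\sum_j\beta_j^0f_j,\qquad f_j=s_jJ_jf .$$

Let $f$ have degree at most $m$. The unitary $s_jJ_j$ preserves degrees and commutes with $\tilde\partial_{p'j}$ up to a phase. Hence
$$\sum_{p',j}\|\tilde\partial_{p'j}f_j\|^2=\sum_{p',j}\|\tilde\partial_{p'j}f\|^2\le m\|f\|^2 .$$
By Lemma 3,
$$\sum_{p,p'}\Big\|\sum_j\partial_{pj}^*\tilde\partial_{p'j}f_j\Big\|^2\le2\nu m\|f\|^2 .$$
The other half of $\beta_j^0$ obeys the same bound. So the second term has norm at most
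$$\frac2r\cdot\frac{2\sqrt{2\nu m}}{\nu\sqrt r}\le6\sqrt{\frac m{\nu r^3}}\le\frac6m,$$
where we used $m^3\le\nu r^3$.

Thus $\|[\Gamma,\beta]\|\le12/m$. Replacing $\mathrm i$ by $-\mathrm i$ gives the same bound for $\Gamma^*$. Consequently the skew-adjoint operator $\Omega=\beta\langle0|-|0\rangle\beta^*$ satisfies $\|[\Gamma,\Omega]\|\le24/m$.

The ranges of $\Gamma$ and $\Gamma^*$ are finite-dimensional spaces of polynomials, and so lie in the domain of $\Omega$. We may therefore integrate
$$\frac{d}{dt}\,e^{-t\Omega}\Gamma e^{t\Omega}=e^{-t\Omega}[\Gamma,\Omega]e^{t\Omega}$$
from $0$ to $\pm\pi/2$. This gives the bound $12\pi/m<40/m$. ∎

**Proposition 10.** Let $n\ge2$ and $0<\epsilon\le1/4$. Suppose a black-box algorithm estimates $\mathrm{Tr}(A_1\cdots A_k)$ to error $\epsilon$ with probability at least $0.55$, for all real normalized matrices and all real orthogonal matrices that prepare them. Then it makes $\Omega(n^{1/3}\epsilon^{-2/k}+1/\epsilon)$ calls.

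*Proof.* Take $A_2=\dots=A_k=E_{00}$ and $A_1=\pm2\epsilon E_{00}+\sqrt{1-4\epsilon^2}\,E_{11}$. The traces are $\pm2\epsilon$, and the two choices of $A_1$ have preparation matrices at distance $O(\epsilon)$. The hybrid argument [22] gives the bound $\Omega(1/\epsilon)$. This proves the proposition for bounded $n$, so assume that $n$ is large.

Use the inputs of Section 4.2 with $r=\lfloor\min\{(4\epsilon)^{-2/k},\nu^{2/3}\}\rfloor$, so that $r^{k/2}\epsilon\le1/4$. Take the median of the real parts of a constant number of estimates, multiply it by $r^{k/2}$, and round. By Lemma 8, this recovers $\sum_js_j$, and hence $\prod_js_j$, with error probability at most $1/16$. Let $K$ be the number of calls used.

Let $\Psi_t$ be the state after $t$ calls, viewed as a function of the input, and put $\gamma_t=\langle\Psi_t,\Gamma\Psi_t\rangle$. Then $\gamma_0=1$. Input-independent unitaries commute with $\Gamma$. Since the $U_i$ are real, a call is a direct sum of copies of $I$ and $U_i^{\pm1}$. By Lemma 9, $|\gamma_{t+1}-\gamma_t|\le40/m$.

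The operator $\Gamma$ anticommutes with $\prod_js_j$ and does not act on the answer register. So it maps the subspace of right answers into that of wrong answers, and conversely. The wrong part of the final state has norm at most $1/4$, so $|\gamma_K|\le1/2$. It follows that
$$K\ge m/80=\Omega\big(\min\{n^{1/3}\epsilon^{-2/k},\,n\}\big).$$

If the minimum is $n$, then $n^{1/3}\le\epsilon^{-1/k}$. In that case $n^{1/3}\epsilon^{-2/k}\le\epsilon^{-3/k}\le1/\epsilon$, and the first bound already suffices. ∎

## 5 Estimating odd multivariate traces

### 5.1 A faster estimator

We start from the overlap formula of [1], written in coordinates and applied to the even list $A_2,\dots,A_k$. Put $C=A_2\cdots A_k$ and
$$|\omega\rangle=\sum(A_2)_{i_1i_2}(A_4)_{i_3i_4}\cdots(A_{k-1})_{i_{k-2}i_{k-1}}\,|i_1\dots i_{k-1}\rangle,$$
$$\langle\chi|=\sum(A_3)_{i_2i_3}(A_5)_{i_4i_5}\cdots(A_k)_{i_{k-1}i_k}\,\langle i_1\dots i_{k-1}|,\qquad i_k=i_1 .$$
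Up to the order of the registers, these are tensor products of input states and their conjugates. They can be prepared with $k-1$ calls in total. For every $n\times n$ matrix $X$,
$$\langle\chi|X\otimes I|\omega\rangle=\mathrm{Tr}(XC). \tag{7}$$

We say that an operator is *encoded* by a unitary $V$ if it equals $\tilde\Pi V\Pi$ for input-independent projectors $\Pi,\tilde\Pi$. Its domain is the range of $\Pi$.

**Fact 11 (Singular value thresholds [19]).** Let $V$ encode $\mathcal B$, and let $0<\sigma\le1/2$. With $O(1/\sigma)$ uses of $V$ and $V^*$, one can perform a test whose accepting operator is $p(\mathcal B^*\mathcal B)$. Here $0\le p\le1$ on $[0,1]$, $p\ge0.99$ on $[0,\sigma^2/4]$, and $p\le0.01$ on $[\sigma^2,1]$.

**Proposition 12.** For normalized complex matrices, $\tau=\mathrm{Tr}(A_1\cdots A_k)$ can be estimated to error $\epsilon$, with probability at least $2/3$, using $O(n^{1/3}\epsilon^{-2/3}+1/\epsilon)$ calls.

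*Proof.* We first build a test of whether $\tau$ is close to a given $\theta$ with $|\theta|\le1$. Put $\psi=\mathrm{vec}(A_1)$ and $\mu=\frac12\mathrm{vec}(C^*-\bar\theta A_1)$. Then $\|\mu\|\le1$ and $\mu^*\psi=(\tau-\theta)/2$. We work in $\mathrm{Sym}^t(\mathbb C^{n^2})$, for an integer $t$ chosen below, and put $\kappa=t/(n+t)$.

Consider the input-independent operator
$$\mathcal L=\sum_{p,p'}\partial_{pp'}\otimes E_{pp'}:\ \mathrm{Sym}^t(\mathbb C^{n^2})\otimes\mathbb C^n\to\mathrm{Sym}^{t-1}(\mathbb C^{n^2})\otimes\mathbb C^n .$$
Lemma 3, applied to $\mathcal L^*$, gives $\|\mathcal L\|\le\sqrt{n+t}$. So $\mathcal L/\sqrt{n+t}$ can be encoded without calls. Placing it between $\langle\chi|$ and $|\omega\rangle$ and using (7), we encode
$$\frac1{\sqrt{n+t}}\sum_{p,p'}C_{p'p}\,\partial_{pp'}=\sqrt\kappa\;\mathrm{vec}(C^*)^*\otimes I$$
on the symmetric subspace. The operators $\psi^*\otimes I$ and $(I-\psi\psi^*)\otimes I$ can be encoded with one and two calls, respectively. Linear combinations of these encodings give, with $O(k)$ calls, an encoding of
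$$\mathcal B=\frac1{\sqrt2}\begin{pmatrix}\sqrt\kappa\,\mu^*\otimes I\\ (I-\psi\psi^*)\otimes I\end{pmatrix}\quad\text{on }\mathrm{Sym}^t(\mathbb C^{n^2}).$$

For symmetric $f$ we have $\|\mathcal Bf\|^2=\frac12\langle f,(Z\otimes I)f\rangle$, where $Z=\kappa\mu\mu^*+I-\psi\psi^*$. On a plane containing $\psi$ and $\mu$, the matrix $Z$ has determinant $\kappa|\mu^*\psi|^2$ and trace at most $2$. On the complement it is the identity. Therefore
$$\sigma_{\min}(\mathcal B)^2\ge\frac{\kappa|\tau-\theta|^2}{16},\qquad\|\mathcal B\psi^{\otimes t}\|^2=\frac{\kappa|\tau-\theta|^2}8 .$$

Let $0<\rho\le1$. Prepare $\psi^{\otimes t}$ and apply Fact 11 with $\sigma=\sqrt\kappa\,\rho/4$.

- If $|\tau-\theta|\ge\rho$, all singular values are at least $\sigma$. The test accepts with probability at most $0.01$.
- If $|\tau-\theta|\le\rho/20$, Markov's inequality shows that $\psi^{\otimes t}$ has weight at most $0.02$ on singular values above $\sigma/2$. The test accepts with probability at least $0.97$.

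With $t=\lceil(n/\rho^2)^{1/3}\rceil$, the number of calls is
$$t+O\big(\rho^{-1}\sqrt{1+n/t}\big)=O(n^{1/3}\rho^{-2/3}+1/\rho).$$

To estimate $\tau$, start from $\theta_0=0$ and maintain $|\tau-\theta_j|\le2^{-j}$. In stage $j$, set $\rho=2^{-j}$. Test every point of a constant-size $\rho/20$-net of $\{\theta:|\theta|\le1,\ |\theta-\theta_{j-1}|\le2\rho\}$, and let $\theta_j$ be any accepted point. Stop after $j_0=\lceil\log_2(1/\epsilon)\rceil$ stages.

Deciding each test in stage $j$ by a majority of $O(j_0-j+1)$ runs keeps the total failure probability below $1/3$. The cost of a test grows geometrically with $j$, so the total cost is within a constant factor of the cost of the last stage. ∎

### 5.2 The cost with and without the description

**Theorem 13.** Fix an odd $k\ge3$. Let $n\ge2$ be a power of two and $0<\epsilon\le1/4$. Consider estimating $\mathrm{Tr}(A_1\cdots A_k)$ for normalized $n\times n$ matrices, to error $\epsilon$ and with probability at least $2/3$.

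1. Given black-box state preparation circuits, $O(n^{1/3}\epsilon^{-2/3}+1/\epsilon)$ calls suffice, and $\Omega(n^{1/3}\epsilon^{-2/k}+1/\epsilon)$ calls are necessary.
2. For every $\delta\in(0,1)$, there is a tabulated circuit with fourteen sign gates and $O(\log^3(n/(\epsilon\delta)))$ other gates that has the following property. Any algorithm that succeeds whenever its tables $\delta$-encode $\mathrm{vec}(A_1),\dots,\mathrm{vec}(A_k)$ makes $\Omega(n^{1/3}\epsilon^{-2/k}+1/\epsilon)$ lookups.
3. If $\delta\le c\,\epsilon/n$, for a small constant $c=c(k)$, then $O(n^{1/3}\epsilon^{-2/3}+1/\epsilon)$ lookups suffice for every tabulated circuit with a bounded number of sign gates.

In particular, for $k=3$ and such $\delta$, the worst-case cost is $\Theta(n^{1/3}\epsilon^{-2/3}+1/\epsilon)$ in both models.

*Proof.* Item 1 combines Propositions 10 and 12.

For item 2, apply Theorem 7 with $N=n^2$, $\eta=1/20$ and $T=\lceil n^{1/3}\epsilon^{-2/k}+1/\epsilon\rceil$. An algorithm with more than $T$ lookups already meets the bound. An algorithm with $T'\le T$ lookups yields a black-box algorithm with $O(T')$ calls and success probability at least $2/3-2\eta>0.55$. Proposition 10 now bounds $T'$ from below.

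For item 3, the estimator of Proposition 12 uses the input circuits only to prepare their states and to project onto them. Ancillas that end in $|0\rangle$ are therefore harmless. If a table $\delta$-encodes a state, its circuit is within $O(\delta)$, in operator norm, of a unitary that prepares the state exactly.

Each call costs $O(1)$ lookups, and the estimator makes $O(n/\epsilon)$ calls. The accumulated error is thus $O(c)$. It is absorbed by running the estimator with a smaller constant failure probability. ∎

### 5.3 From traces to block encodings

**Corollary 14.** Take the tabulated circuit of Theorem 13(2) with $k=3$, $\epsilon=1/4$ and any $\delta\le1/50$. Suppose that a unitary algorithm with $T$ lookups, given any table that $\delta$-encodes a normalized matrix $A$, has top-left block $\tilde A/\alpha$ with $\|\tilde A-A\|\le1/8$. Here the scale $\alpha\ge1$ is known. Then
$$\alpha\,(T+1)=\Omega(n^{1/3}).$$

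*Proof.* Put $X=\tilde A_1$ in (7), and prepare the two states from the tables of $A_2$ and $A_3$. The resulting matrix element differs from $\mathrm{Tr}(A_1A_2A_3)$ by at most $\frac18+2\delta\cdot\frac98<\frac3{16}$. The Hadamard test with amplitude estimation [21] finds it to error $1/16$ with $O(\alpha(T+1))$ lookups. The total error is below $1/4$, so Theorem 13(2) applies. ∎

## 6 Conclusions

The difference between even and odd products in [1] is inherent in the state preparation model. For a fixed even number of matrices, that algorithm makes an optimal number of calls. For three matrices, its cost can be lowered from $\sqrt n/\epsilon$ to $n^{1/3}\epsilon^{-2/3}+1/\epsilon$ and no further, even with quantum random access to the descriptions of the circuits. Two questions remain.

- **Longer odd products.** For odd $k\ge5$, the exponent of $1/\epsilon$ that accompanies $n^{1/3}$ lies between $2/k$ and $2/3$. We have not determined it.
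- **Gate complexity.** Our estimator uses an encoding of $\mathcal L$ and about $(n/\epsilon^2)^{1/3}$ copies of one input state. We have not analyzed its gate count, and we do not know whether so much memory is necessary.
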